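# Optimal identification of spectral cutoffs from copies of a quantum state: application to von Neumann entropy estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectral cutoff of a density matrix is a threshold below which the eigenvalues have total weight at most $\eta$. Kato et al. identify a cutoff of size $\lambda$ from $\tilde O(\lambda^{-2}\eta^{-2}\log(1/\vartheta))$ copies of an unknown state, with failure probability $\vartheta$. We reduce this to $O(K+\eta^{-1}\log(1/\vartheta))$, where $K\le\lambda^{-2}$ is an average over the spectrum that the algorithm need not know. We also determine the optimal worst-case cost. At constant confidence it is

$$\Theta\!\left(\frac1{\lambda^2}\min\Big\{1,\frac{\log(1/\eta)}{\log(1/\lambda)}\Big\}^4+\frac1\eta\right).$$

As an application, we estimate the von Neumann entropy to error $\varepsilon$ from $\tilde O(K+\varepsilon^{-2})$ copies. This is always within logarithmic factors of the minimax rate, and it is polynomially smaller for well-conditioned, noisy low-rank and rapidly decaying spectra.

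## I. Introduction

### A. Background

The cost of estimating a nonlinear property of a quantum state $\rho$ depends on how far down the spectrum one has to look. Most algorithms fix this depth from a promise on the dimension $N$, the rank $r$, or the smallest non-zero eigenvalue $\lambda_{\min}$.

Kato, Tanji, Harada, Wada, Ito and Yamamoto [1] learn the depth from the state. Let $C(x)$ be the total weight of the eigenvalues at most $x$, and let $\lambda_v=\sup\{x\in(0,1]:C(x)\le v\}$. Their main theorem [1, Theorem 3] finds, with probability at least $1-\vartheta$, a number $\hat\lambda$ such that

$$C(\hat\lambda)\le\eta,\qquad \hat\lambda\ge\lambda_{\eta/2}/4. \tag{1}$$

It uses $\tilde O(\hat\lambda^{-2}\eta^{-2}\log(1/\vartheta))$ copies, hence at most $\tilde O(\lambda_{\eta/2}^{-2}\eta^{-2}\log(1/\vartheta))$. A second stage, based on quantum singular value transformation [2], estimates the von Neumann entropy at a comparable cost. Both costs are products, because each shot consumes about $\hat\lambda^{-2}$ copies and returns one bit.

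### B. Summary of the work

We show that the two factors can be added instead of multiplied, and that both can be reduced.

Our search reads the cutoff from the Young diagram produced by weak Schur sampling. A statistic of the same diagram certifies that enough copies were taken. The cost involves the average of $\lambda_v^{-2}$ over $v\ge\eta/2$, in place of its maximum (Theorem 3).

A second search saves up to four logarithmic factors when $\eta$ is large compared with the cutoff (Theorem 4). A lower bound shows that the combination is optimal up to a constant (Theorem 5). Finally, the stopping statistic also certifies the variance of an entropy estimator, so the improvement carries over to the second stage (Theorem 6).

### C. Relation to prior works

To our knowledge, Ref. [1] has the best earlier bound for the search (1) without a promise. Estimating the largest $k\approx1/\lambda$ eigenvalues to total error $\eta$ takes $O(k^2/\eta^2)$ copies [3], which is the same product.

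With a known rank much more is understood. The empirical Young diagram reaches $\chi^2$-error $\eta$ with $O(r^2/\eta)$ copies [4]. Several recent works have sharpened the rates for spectrum estimation and related tasks [5–9]. The minimax rate for entropy is now known to be [7, 9]

$$\Theta\!\left(\frac{N^2}{\varepsilon\log^2N\,(1+\varepsilon\log^2N)}+\frac{\log^2N}{\varepsilon^2}\right). \tag{2}$$

These results fix the sample size from $N$ or $r$. They give neither a cost in terms of the cutoff nor a rule for stopping.

We use the following earlier ideas.

- O'Donnell and Wright [3, 4] bound the *mean* surplus of boxes in the first $k$ rows by $\sum_{i\le k<j}p_j/(p_i-p_j)$, where $p_i$ are the eigenvalues. They treat small gaps by a majorization coupling. Lemma 2 is an exponential, relative-error form of that argument.
- Lemma 1 starts from the variance inequality and cycle count of Chen, Gao and Wang [9]; see also [8, 10].
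- Theorem 5 uses Wang's method of hiding matched moments in Haar-random directions [7]. We prove the version we need.
- The Chebyshev extrapolation and size-biasing in Section V follow Wu and Yang's treatment of support size [11]. The entropy series in Section VI was used classically by Zhang [12].

## II. Preliminary

### A. Problem setup

Let $\rho$ act on $\mathbb C^N$, $N\ge2$, with eigenvalues $p_1\ge p_2\ge\cdots$, extended by zeros. Logarithms are natural unless a base is shown. Write $\tau_k=\sum_{i>k}p_i$. The definitions give

$$\lambda_v=p_k\qquad\text{for }\tau_k\le v<\tau_{k-1}. \tag{3}$$

An *$(\eta,\vartheta)$-search with cost $n(\rho)$* is an algorithm with the following property. For every $\rho$, with probability at least $1-\vartheta$, it stops after at most $n(\rho)$ copies and returns $\hat\lambda$ satisfying (1). Joint measurements are allowed, and the algorithm receives no promise about $\rho$.

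### B. Weak Schur sampling

Weak Schur sampling [13] on $\rho^{\otimes n}$ returns a partition $Y=(Y_1\ge Y_2\ge\cdots)$ of $n$ with probability $\dim(Y)s_Y(p)$. Here $s_Y$ is the Schur polynomial and $\dim(Y)$ counts standard tableaux. For any vector $q$ we have $\sum_Y\dim(Y)s_Y(q)=(\sum_iq_i)^n$. Put

$$\hat\tau_k=\frac1n\sum_{i>k}Y_i .$$

We need two facts.

*Coupling* [3, Theorem 1.11]. If a probability vector $q$ majorizes $p$, their diagrams can be coupled so that the diagram of $q$ always dominates that of $p$. In particular, each $\hat\tau_k$ under $q$ is at most its value under $p$.

*Splitting.* Let $Y'$ be the first $k$ rows of $Y$ and $Y''$ the other rows. For $a\in\mathbb R_{>0}^k$ and $b\in\mathbb R_{\ge0}^{N-k}$ with $\max b<\min a$,

$$s_{Y'}(a)s_{Y''}(b)\le s_Y(a,b)\le s_{Y'}(a)s_{Y''}(b)\prod_{i,j}\frac1{1-b_j/a_i}. \tag{4}$$

Indeed, in the irreducible $\mathfrak{gl}_N$-module of highest weight $Y$, the highest weight vector generates a $\mathfrak{gl}_k\oplus\mathfrak{gl}_{N-k}$-submodule $W$ with character $s_{Y'}(a)s_{Y''}(b)$. By the Poincaré–Birkhoff–Witt theorem, the whole module is a quotient of $\mathrm{Sym}(\mathfrak n)\otimes W$. Here $\mathfrak n$ is the lower left block, whose weights are $b_j/a_i$.

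### C. Polynomial estimation

Let $Z_m$ be the average of the $m$-cycles acting on $m$ copies. For a real polynomial $f(x)=\sum_{m=1}^tf_mx^m$ with $t\le n$, let $\hat F$ be the observable $\sum_mf_mZ_m$, with each $Z_m$ averaged over all $m$-subsets of the $n$ copies. It is central in the symmetric group algebra, so its value is a function of $Y$. Its mean is $\operatorname{tr}f(\rho)$. By [9, Lemmas 4.1 and 4.2],

$$\operatorname{Var}\hat F\le\sum_{m=1}^t\binom nm^{-1}\operatorname{tr}\big[\rho^{\otimes m}\Phi_m^2Z_m^2\big]. \tag{5}$$

Here $\Phi_m$ is diagonal in the product eigenbasis, with entries the divided differences $\frac1mf'[p_{i_1},\dots,p_{i_m}]$.

Let $\hat V_t$ be this estimator for $V_t=\operatorname{tr}[I-(I-\rho)^t]$. Define

$$\kappa(y)=\sum_i\frac{p_i}{(p_i+y)^2},$$

which is decreasing in $y$ and at most $y^{-2}$.

**Lemma 1** (State-dependent variance). *If $y>0$, $n\ge16\kappa(y)$ and $n\ge32t$, then $\operatorname{Var}\hat V_t\le14e^{2ty}\kappa(y)/n$.*

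*Proof.* Fix $m\le t$, and put $y'=\max\{y,4m/n\}$ and $\kappa=\kappa(y)$. With $a_j=1-p_{i_j}$, an entry of $\Phi_m$ has modulus $\frac tmh_{t-m}(a)$, where $h_s$ is the complete symmetric polynomial. Comparing monomials gives $t\,h_{t-m}(a)=\sum_jh_{t-m}(a,a_j)$. Since $a_j\le1$, the entry has modulus at most

$$\sum_{s\le t-m}h_s(a)\le(1+y')^{t-m}\prod_j\Big(1-\frac{a_j}{1+y'}\Big)^{-1}=(1+y')^t\prod_j\frac1{p_{i_j}+y'}.$$

The diagonal of $Z_m^2$ is non-negative. So the trace in (5) is at most $(1+y')^{2t}\operatorname{tr}[X^{\otimes m}Z_m^2]$, where $X=\rho(\rho+y')^{-2}$.

We have $\operatorname{tr}X\le\kappa$ and $\|X\|\le1/(4y')\le\xi:=n/(16m)$. A permutation $\pi$ with $q$ cycles therefore has $\operatorname{tr}[X^{\otimes m}\pi]\le\kappa^q\xi^{m-q}$. Each permutation has weight at most $1/(m-1)!$ in $Z_m^2$. Summing over all permutations,

$$\operatorname{tr}[X^{\otimes m}Z_m^2]\le\frac1{(m-1)!}\prod_{j=0}^{m-1}(\kappa+j\xi)\le\frac{\kappa\,(n/8)^{m-1}}{(m-1)!}.$$

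Also $m!\binom nm\ge(n/e)^m$ and $(1+y')^{2t}\le e^{2ty+m/4}$. Hence the $m$th term of (5) is at most

$$e^{2ty}\,\frac\kappa n\,e^{5/4}\,m\,(e^{5/4}/8)^{m-1}.$$

Since $e^{5/4}<3.5$ and $\sum_mm2^{1-m}=4$, the claim follows. ∎

## III. Results overview

### A. The averaged cutoff

Our state-dependent bounds use the quantity

$$K_v=\int_v^1\frac{du}{\lambda_u^2}.$$

By (3), an eigenvalue $p_i$ lying wholly outside the tail of weight $v$ contributes $1/p_i$. Thus $K_v$ is essentially the trace of $\rho^{-1}$ on the retained spectrum. Since $\lambda_u$ is non-decreasing and $\lambda_u\ge u/r$,

$$K_v\le\min\{\lambda_v^{-2},\ r/\lambda_{\min},\ r^2/v\}. \tag{6}$$

### B. Costs of the two stages

We keep the two-stage structure of Ref. [1]. Table I compares the costs.

| Task | Ref. [1] | This work |
|---|---|---|
| Identification | $\tilde O(\lambda^{-2}\eta^{-2})$ | $O(K_{\eta/2}+\eta^{-1})$ |
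| Worst case given $\lambda$ | $\tilde O(\lambda^{-2}\eta^{-2})$ | $\Theta(\lambda^{-2}\Gamma^4+\eta^{-1})$ |
| Worst case given $r$ | $\tilde O(r^2\eta^{-4})$ | $\tilde\Theta(r^2\eta^{-1})$ |
| Entropy, both stages | $\tilde O(\lambda^{-2}\varepsilon^{-2})$ | $\tilde O(K_{\eta/2}+\varepsilon^{-2})$ |

*Table I. Copies needed at constant confidence. Here $\lambda=\lambda_{\eta/2}$ and $\Gamma=\min\{1,\log(1/\eta)/\log(1/\lambda)\}$. In the last row $\eta=\Theta(\varepsilon/\log(N/\varepsilon))$. The tilde hides logarithms of the parameters, including $N$ in the last row.*

## IV. Identification algorithm for the spectral cutoff

### A. Approximate tail weights

Fix $\eta\in(0,1)$ and define

$$\Psi(k)=\sum_{j=0}^{k-1}\frac{k-j}{\tau_j+\eta},\qquad \hat\Psi(k)=\sum_{j=0}^{k-1}\frac{k-j}{\hat\tau_j+\eta}.$$

We show that $\hat\tau_k$ is accurate once $n$ exceeds a multiple of $\Psi(k)$. Since $\Psi(k)$ depends only on the earlier tails $\tau_0,\dots,\tau_{k-1}$, this condition can be checked from the data.

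**Lemma 2** (Relative concentration of tails). *Let $0<\gamma\le1/2$. If $\Psi(k)\le(\gamma/4)^4n$, then*

$$\Pr\big[\,|\hat\tau_k-\tau_k|>\gamma(\tau_k+\eta)\,\big]\le2e^{-\gamma^2n(\tau_k+\eta)/16}.$$

*Proof.* Write $\tau=\tau_k$, $\bar\tau=\tau+\eta$, $X=n\hat\tau_k$ and $s=\gamma/2$. If $k=0$ or $\tau=0$, then $\hat\tau_k=\tau$. Assume otherwise.

*Upper tail.* Every monomial of $s_Y$ has degree at least $X$ in the variables after the $k$th. Multiplying these variables by $e^s$ gives

$$\mathbb Ee^{sX}\le(1+(e^s-1)\tau)^n\le e^{n\tau(s+s^2)}.$$

By Markov's inequality, $\Pr[\hat\tau_k>\tau+\gamma\bar\tau]\le e^{-\gamma^2n\bar\tau/4}$.

*Lower tail.* We may assume $\tau>\gamma\bar\tau$, since otherwise the event is empty. We open a gap after the $k$th eigenvalue by moving weight $g=\gamma\bar\tau/2$ out of the tail.

Let $m$ be the number of indices $i\le k$ with $\tau_{i-1}+\eta<2\bar\tau$. These are the last $m$ indices. For $i\le k-m$,

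$$(k-i+1)p_i\ge\tau_{i-1}-\tau\ge(\tau_{i-1}+\eta)/2 .$$

Therefore

$$\Psi(k)\ge\frac{m^2}{4\bar\tau}+\frac12\sum_{i\le k-m}\frac1{p_i}. \tag{7}$$

Form $a$ from $(p_1,\dots,p_k)$ by adding $g/m$ to each of the last $m$ entries, or $g$ to the first entry if $m=0$. Put $b_j=(1-g/\tau)p_j$ for $j>k$. No prefix sum has decreased, so the probability vector $(a,b)$ majorizes $p$. Moreover $b_j/a_i\le1-\gamma/2$, and (7) gives

$$\sum_i\frac1{a_i}\le\frac{m^2}g+\sum_{i\le k-m}\frac1{p_i}\le\frac{8\Psi(k)}\gamma .$$

So the product $\Pi=\prod_{i,j}(1-b_j/a_i)^{-1}$ satisfies

$$\log\Pi\le\frac2\gamma\sum_{i,j}\frac{b_j}{a_i}\le\frac{16\bar\tau\,\Psi(k)}{\gamma^2}\le\frac{\gamma^2n\bar\tau}{16}.$$

Now apply the coupling, then the upper bound in (4), then the lower bound in (4). Since $s_{Y''}$ is homogeneous of degree $X$,

$$\mathbb Ee^{-sX}\le\Pi\sum_Y\dim(Y)s_{Y'}(a)s_{Y''}(e^{-s}b)\le\Pi\sum_Y\dim(Y)s_Y(a,e^{-s}b).$$

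The last sum equals $\big(1-(1-e^{-s})(\tau-g)\big)^n\le e^{-n(\tau-g)(s-s^2/2)}$. Markov's inequality gives

$$\Pr[\hat\tau_k<\tau-2g]\le\Pi\,e^{-nsg+n\bar\tau s^2/2}=\Pi\,e^{-\gamma^2n\bar\tau/8}\le e^{-\gamma^2n\bar\tau/16}.\qquad∎$$

### B. Iterative search algorithm

The algorithm has a tolerance $\delta\in(0,1/2]$. The choice $\delta=1/2$ already gives (1).

> **Algorithm 1** (Cutoff search by weak Schur sampling)
>
> **Input:** copies of $\rho$, and $\eta,\vartheta,\delta$.
>
> 1. Set $\Delta=\delta\eta/5$, $\gamma=\delta^2/50$, $c=(\gamma/4)^4$ and $n_0=\lceil32\gamma^{-2}\eta^{-1}\log(8/\vartheta)\rceil$.
> 2. For $l=0,1,2,\dots$:
>    - Sample $Y$ from $n=2^ln_0$ fresh copies.
>    - Set $k'=\min\{k:\hat\tau_k\le\eta-2\Delta\}$ and $\hat k=\min\{k:\hat\tau_k\le\eta-3\Delta\}$.
>    - If $\hat\Psi(\hat k)\le cn/2$, return $\hat\lambda=(1-\delta/2)Y_{k'}/n$.

**Theorem 3** (Cutoff search with state-dependent cost). *Let $\eta,\vartheta\in(0,1)$. For every $\rho$, with probability at least $1-\vartheta$, Algorithm 1 returns $\hat\lambda$ with*

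$$C(\hat\lambda)\le\eta,\qquad\hat\lambda\ge(1-\delta)\lambda_{(1-\delta)\eta},$$

*and uses*

$$O\!\left(\delta^{-9}\Big(K_{(1-\delta)\eta}+\frac{\log(2/\vartheta)}\eta\Big)\right)$$

*copies. The implied constant is absolute.*

*Proof.* *The good event.* In a round with $n$ copies, let $k^*$ be the largest $k$ with $\Psi(k)\le cn$. For $j\le k^*$ we have $k^*-j\le cn(\tau_j+\eta)$, so

$$\gamma^2n(\tau_j+\eta)/16\ge\gamma^2n\eta/32+(k^*-j).$$

By Lemma 2 and a geometric sum, the bounds

$$|\hat\tau_j-\tau_j|\le\gamma(\tau_j+\eta)\qquad(0\le j\le k^*) \tag{8}$$

fail with probability at most $4e^{-\gamma^2n\eta/32}\le4(\vartheta/8)^{2^l}$. The sum over all rounds is at most $\vartheta$. Assume from now on that (8) holds in every round. Then

$$\Psi(k)/2\le\hat\Psi(k)\le2\Psi(k)\qquad(k\le k^*+1). \tag{9}$$

In particular $\hat\Psi(k^*+1)>cn/2$. As $\hat\Psi$ is increasing, the algorithm can stop only when $\hat k\le k^*$.

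*Correctness.* Suppose it stops. Extend $\tau$ and $\hat\tau$ to real arguments by linear interpolation. Both are convex, and (8) holds on all of $[0,\hat k]$. Define $s_1<s_2<s_3\le\hat k$ by $\hat\tau(s_j)=\eta-j\Delta$. With $\hat p=Y_{k'}/n$, convexity gives

$$\hat p\,(s_2-s_1)\le\Delta\le\hat p\,(s_3-s_2). \tag{10}$$

By (8),

$$|\tau(s_j)-\hat\tau(s_j)|\le\frac{\gamma(2\eta-\Delta)}{1-\gamma}\le2\gamma\eta=\frac{\delta\Delta}5 . \tag{11}$$

So $\tau$ takes values in $[(1-\delta)\eta,\eta]$ on $[s_1,s_3]$. By (3), its slope there has magnitude between $\lambda_{(1-\delta)\eta}$ and $\lambda_\eta$. Combining this with (10) and (11),

$$\Big(1-\frac{2\delta}5\Big)\Delta\le\tau(s_1)-\tau(s_2)\le\frac{\lambda_\eta\Delta}{\hat p},\qquad \Big(1+\frac{2\delta}5\Big)\Delta\ge\tau(s_2)-\tau(s_3)\ge\frac{\lambda_{(1-\delta)\eta}\Delta}{\hat p}.$$

The first chain gives $\hat\lambda<\lambda_\eta$, and hence $C(\hat\lambda)\le\eta$. The second gives $\hat\lambda\ge(1-\delta)\lambda_{(1-\delta)\eta}$.

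*Termination.* Let $k_0=\min\{k:\tau_k\le\eta-4\Delta\}$, so that $p_{k_0}=\lambda_{\eta-4\Delta}$. If $k_0\le k^*$, then (8) gives $\hat\tau_{k_0}\le\eta-3\Delta$, so $\hat k\le k_0$. By (9), the algorithm therefore stops in any round with $n\ge4\Psi(k_0)/c$.

To bound $\Psi(k_0)$ we use Knopp's inequality [14] for positive numbers,

$$\sum_m\frac m{x_1+\dots+x_m}\le2\sum_i\frac1{x_i}.$$

(By Cauchy–Schwarz, the $m$th term is at most $2(m^{-2}-(m+1)^{-2})\sum_{i\le m}i^2/x_i$, and this telescopes.) Applied to $p_{k_0},\dots,p_1$, it gives

$$\Psi(k_0)\le2\sum_{i\le k_0}\frac1{p_i}\le2\Big(K_{\eta-4\Delta}+\frac\Delta{p_{k_0}^2}+\frac1\Delta\Big)\le2K_{(1-\delta)\eta}+\frac2\Delta. \tag{12}$$

The sample sizes double, so the total is $O(n_0+\Psi(k_0)/c)$, as claimed. ∎

Ref. [1] states its cost in terms of the output and also bounds the copies per circuit. Both features can be kept. Take $\delta=1/2$, and note that the first inequality in (12) gives $\Psi(k_0)\le2\lambda_{\eta/2}^{-2}$.

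First, if the algorithm reaches a round $l\ge1$, then $\lambda_{\eta/2}<4/\sqrt{cn}$. Returning $\min\{\hat\lambda,4/\sqrt{cn}\}$ in such a round preserves (1). The cost is then $O(\hat\lambda^{-2}+\eta^{-1}\log(2/\vartheta))$ in terms of the returned value.

Second, Lemma 2 was proved through exponential moments, so averaging $B$ independent diagrams multiplies its exponent by $B$. We may therefore take $n=2^l$ and average $\lceil(l+1)n_0/n\rceil$ diagrams in round $l$. The same proof applies, with failure probability $4(\vartheta/8)^{l+1}$ in that round. This variant measures only $O(\lambda_{\eta/2}^{-2})$ copies jointly. The second term of its cost grows by a factor $O(\log^2(2/\lambda_{\eta/2}))$.

## V. Optimal copy complexity of the identification

In this section $\eta,\lambda\in(0,1/2]$ and $\vartheta\in(0,1/3]$. Define

$$n^\star(\lambda)=\frac{\Gamma^4}{\lambda^2}+\frac{\log(1/\vartheta)}\eta,\qquad\Gamma=\min\Big\{1,\frac{\log(1/\eta)}{\log(1/\lambda)}\Big\}.$$

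### A. Refined search

**Theorem 4** (Upper bound). *There is an $(\eta,\vartheta)$-search with the following property. For all $\lambda$ and $b\ge1$ such that $\vartheta\ge\lambda^b$ or $\eta\le\lambda^{1/b}$, its cost is $O(b^4n^\star(\lambda))$ on every state with $\lambda_{\eta/2}\ge\lambda$. The search is given neither $\lambda$ nor $b$.*

For $\vartheta=1/3$, the hypothesis always holds with $b=2$.

*Proof.* We test the thresholds $x=1/4,1/8,\dots$ in turn.

*The test statistic.* By [2, Lemma 29], for $0<w<t\le1$ with $w<1/2$, and $0<\epsilon<1/2$, there is an even real polynomial $Q$ of degree $O(w^{-1}\log(1/\epsilon))$ as follows. It is bounded by $1$ on $[-1,1]$, lies in $[1-\epsilon,1]$ on $[0,t-w]$, and lies in $[0,\epsilon]$ on $[t+w,1]$.

For $0<a\le1/4$, take $t=1.1\sqrt a$, $w=0.1\sqrt a$, $\epsilon=\eta/40$ and $P(u)=Q(\sqrt u)^2$. Then

$$0\le P\le1\text{ on }[0,1],\qquad P\ge0.95\text{ on }[0,a],\qquad P\le\eta/20\text{ on }[3a/2,1].$$

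Also $D:=\deg P+1\le c_1\log(1/\eta)/\sqrt a$ for an absolute constant $c_1$. Choose $a=Tx$ with the integer

$$T=\min\left\{\frac1{4x},\ \left\lceil\frac1x\Big(\frac{16c_1\log(1/\eta)}{\log(1/x)}\Big)^2\right\rceil\right\}.$$

Then $D\le\max\{2c_1\log(1/\eta),\frac1{16}\log(1/x)\}$, so $e^{8D}\le\eta^{-16c_1}x^{-1/2}$.

Put $u(p)=1-(1-p)^T$ and

$$W=\frac1T\sum_iu(p_i)P(u(p_i)).$$

The function $u$ is increasing, and $Tp(1-Tp/2)\le u(p)\le Tp$. For $p\le x$ this gives $u(p)\le a$ and $u(p)/T\ge7p/8$. For $p>2x$ it gives $u(p)\ge3a/2$. Hence

$$0.83\,C(x)\le W\le C(2x)+\eta/20. \tag{13}$$

*Its variance.* Write $uP(u)=\sum_{j=1}^D\beta_j(1-(1-u)^j)$. Then $W=T^{-1}\sum_j\beta_jV_{jT}$. Let $\hat W$ be the corresponding combination of the $\hat V_{jT}$.

The polynomial $(1-z)P(1-z)$ is bounded by $1$ on $[0,1]$. By Bernstein's growth inequality it is bounded by $7^D$ on $|z|=1$. Cauchy's estimate gives $\sum_j|\beta_j|\le14^D$. Take

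$$n=32T^2+\lceil6000\,e^{8D}\eta^{-2}x^{-1/2}\rceil .$$

Lemma 1 applies with $y=1/T$ to every $t\le DT$, and gives $\operatorname{Var}\hat V_{jT}\le14e^{2D}T^2/n$. By the triangle inequality for standard deviations, $\operatorname{Var}\hat W\le14e^{8D}/n$. Thus $|\hat W-W|>\eta/10$ with probability at most $\sqrt x/4$.

*The search.* Let $B$ be the least odd integer with $B\ge4+4\log(1/\vartheta)/\log(1/x)$. The median of $B$ runs errs by more than $\eta/10$ with probability at most $2^B(\sqrt x/4)^{B/2}\le x\vartheta$. These probabilities sum to less than $\vartheta$ over all $x$. Return the first $x$ whose median is at most $0.7\eta$.

By (13), an accepted $x$ has $C(x)\le\eta$, and a rejected $x$ has $C(2x)>\eta/2$. So every tested $x$ is at least $\lambda_{\eta/2}/4$, and the output satisfies (1). Summing over these $x$, the cost is

$$O\!\left(\Big(1+\frac{\log(1/\vartheta)}{\log(1/\lambda)}\Big)\Big(\frac{\log^4(1/\eta)}{\lambda^2\log^4(1/\lambda)}+\frac{\eta^{-c_2}}\lambda\Big)\right),\qquad c_2=16c_1+2. \tag{14}$$

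*Combination.* Run this search and Algorithm 1 with $\delta=1/2$ side by side, each with failure probability $\vartheta/2$. Always advance the one whose total cost after its next round is smaller, and return the first output. This costs at most twice the smaller of the two costs.

If $\eta\le\lambda^{1/b}$ or $\lambda>\eta^{2c_2}$, then $\Gamma=\Omega(1/b)$, and Theorem 3 with (6) gives the claim. Otherwise $\vartheta\ge\lambda^b$ and $\eta^{-c_2}/\lambda\le\lambda^{-3/2}$, so (14) is $O(b\,\Gamma^4\lambda^{-2})$. ∎

### B. Lower bound

**Theorem 5** (Lower bound). *If $N\ge5/\lambda$, every $(\eta,\vartheta)$-search has cost $\Omega(n^\star(\lambda))$ on some state with $\lambda_{\min}\ge\lambda$, and hence with $\lambda_{\eta/2}\ge\lambda$.*

*Proof.* *The second term.* Let $\rho_0=|0\rangle\langle0|$, and let $n$ be the cost on $\rho_0$. Let $\rho_1$ have eigenvalue $1-1.1\eta$ on $|0\rangle$ and three more eigenvalues $1.1\eta/3<1/4$. Consider the event of stopping within $n$ copies with output at least $1/4$. It has probability at least $2/3$ on $\rho_0$ and at most $\vartheta$ on $\rho_1$. Since $\rho_1^{\otimes n}\ge(1-1.1\eta)^n\rho_0^{\otimes n}$, we get $n=\Omega(\eta^{-1}\log(1/\vartheta))$.

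For the first term we may now assume that $\lambda$ is below a small constant. Below, $o(1)$ refers to $\lambda\to0$ and is uniform in $\eta$. Set

$$\eta_1=\max\{\eta,\lambda\},\quad x=\frac\lambda4,\quad D=\lceil2\log_2(1/\lambda)\rceil,\quad y=\lambda\Big(\frac{4D}{\log(1/\eta_1)}\Big)^2.$$

Then $4\lambda\le y=O(\lambda\log^2(1/\lambda))$ and $y=\Theta(\lambda/\Gamma^2)$. Suppose, for a contradiction, that the cost is at most $n=\lfloor1/(3000y^2)\rfloor$ on all states with $\lambda_{\min}\ge\lambda$.

*Matching moments.* Take as nodes the $D+1$ extreme points of the Chebyshev polynomial $\mathcal T_D$, transported to $[\lambda,y]$. Let $\omega_j$ be the Lagrange weights for extrapolating from these nodes to $x$. They alternate in sign, so

$$1\le\Lambda:=\sum_j|\omega_j|=\mathcal T_D\Big(1+\frac{2(\lambda-x)}{y-\lambda}\Big)\le e^{2D\sqrt{\lambda/y}}=\eta_1^{-1/2}.$$

The signed measure with mass $1$ at $x$ and $-\omega_j$ at the nodes annihilates polynomials of degree at most $D$. Let $\nu_1$ and $\nu_0$ be its positive and negative parts, normalized to probability measures. Their first $D$ moments agree, $\nu_0$ is supported on $[\lambda,y]$, and

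$$\nu_1(\{x\})=2/(1+\Lambda)\ge\sqrt{\eta_1}.$$

Put $R=\lceil1/x\rceil$. For $i=0,1$, let $\pi_i$ give mass $5\nu_i(\{z\})/(6Rz)$ to each $z>0$ and its remaining mass to $0$. The first $D$ moments of $\pi_0$ and $\pi_1$ agree, and both have mean $5/(6R)$. By a Chernoff bound, a sum of at most $R$ independent draws, each from either law, exceeds $7/8$ with probability $e^{-\Omega(1/y)}$.

*The states.* Put $M=\lfloor1/(12\lambda)\rfloor$, so that $R+M\le N$. For $\mathbf z\in[0,y]^R$ with $\sum_iz_i\le11/12$, define

$$\rho(\mathbf z)=\operatorname{diag}(z_1,\dots,z_R)\oplus\frac{1-\sum_iz_i}M\,I_M\oplus0 .$$

For other $\mathbf z$, let $\rho(\mathbf z)$ be a fixed pure state.

Under $\pi_0^{\otimes R}$ we always have $\lambda_{\min}\ge\lambda$. Under $\pi_1^{\otimes R}$, the number of coordinates equal to $x$ is binomial with mean at least $\frac56\sqrt{\eta_1}/x$, which tends to infinity. So $C(x)\ge\frac34\sqrt{\eta_1}>\eta$ with probability $1-o(1)$.

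Let $E$ be the measurement operator for stopping within $n$ copies with output at least $x$, averaged over conjugation by $U^{\otimes n}$ for Haar-random $U$. Put $A(\mathbf z)=\operatorname{tr}[E\rho(\mathbf z)^{\otimes n}]$. Correctness of the search gives

$$\mathbb E_{\pi_0^{\otimes R}}A\ge2/3,\qquad\mathbb E_{\pi_1^{\otimes R}}A\le1/3+o(1). \tag{15}$$

*Dependence on one coordinate.* Fix all coordinates but one, with sum $1-w\le7/8$. Then $A$ is a polynomial in the remaining coordinate $z\in[0,y]$. We claim that this polynomial has modulus at most $\sqrt2$ on the complex disc $|z|\le2y$.

Let $d=M+1$. The block formed by $z$ and the $M$ equal eigenvalues is $w\sigma_\psi$, where

$$\sigma_\psi=\frac Id+s\Big(|\psi\rangle\langle\psi|-\frac Id\Big),\qquad s=\frac{dz/w-1}{d-1}.$$

On the disc, $|s|\le32y+24\lambda\le38y$. So $|s|\le1$ and $n|s|^2\le1/2$. By the invariance of $E$ we may average over Haar-random $\psi\in\mathbb C^d$.

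For independent Haar vectors, $G=d\,|\langle\psi|\phi\rangle|^2$ satisfies $\mathbb EG^j\le j!$. Hence for $k\le n$,

$$\big\|\mathbb E\sigma_\psi^{\otimes k}\big\|_1^2\le d^k\big\|\mathbb E\sigma_\psi^{\otimes k}\big\|_2^2=\mathbb E\big(1+|s|^2(G-1)\big)^k\le\mathbb Ee^{G/2}\le2 .$$

Expand $\rho(\mathbf z)^{\otimes n}$ according to which copies lie in this block. The weights $\binom nkw^k(1-w)^{n-k}$ sum to one, and the claim follows.

By Cauchy's estimate, the coefficient of $z^j$ has modulus at most $\sqrt2(2y)^{-j}$. The moments of $\pi_0$ and $\pi_1$ agree for $j\le D$ and differ by at most $y^j$ otherwise. So changing the law of $z$ from $\pi_0$ to $\pi_1$ changes the mean of $A$ by at most $\sqrt2\,2^{-D}$.

Changing the $R$ coordinates one at a time, the two means in (15) differ by at most

$$R\big(\sqrt2\,2^{-D}+e^{-\Omega(1/y)}\big)=o(1).$$

This contradicts (15). The cost is therefore $\Omega(y^{-2})=\Omega(\Gamma^4\lambda^{-2})$. ∎

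Theorem 3 and (6) give cost $O(r^2/\eta)$ at rank $r$ and constant confidence. This is also nearly optimal. Let $\eta\le1/4$ and $r\ge11$, and suppose an $(\eta,1/4)$-search has cost $n$ on all states of rank at most $r$. Given a state $\sigma$ on $\mathbb C^{r-1}$, run the search on $(1-2\eta)\oplus2\eta\sigma$ and divide its output by $2\eta$. Each simulated copy uses a copy of $\sigma$ with probability $2\eta$. By Markov's inequality, this is a $(1/2,1/3)$-search for $\sigma$ with cost $24\eta n$. Theorem 5 with $\lambda=5/(r-1)$ gives $n=\Omega(r^2/(\eta\log^4r))$.

## VI. Estimation for nonlinear properties: application to von Neumann entropy

Let $S(\rho)=-\operatorname{tr}[\rho\log\rho]$. Given $\varepsilon\in(0,1]$, let $\eta\in(0,1/4)$ solve $\eta\log(N/\eta)=\varepsilon/4$. As in Ref. [1], concavity shows that eigenvalues of total weight at most $\eta$ contribute at most $\varepsilon/4$ to $S(\rho)$.

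**Theorem 6** (von Neumann entropy estimation). *There is an algorithm, given only $N$, $\varepsilon$ and $\vartheta$, that for every $\rho$, with probability at least $1-\vartheta$, estimates $S(\rho)$ to additive error $\varepsilon$ and uses*

$$O\!\left(\Big(K_{\eta/2}\log^2\frac4\varepsilon+\frac{\log^2(N/\varepsilon)}{\varepsilon^2}\Big)\log\frac2\vartheta\right)$$

*copies.*

*Proof.* *Stage 1.* Run Algorithm 1 with $\delta=1/2$ and failure probability $\vartheta/2$, and assume its good event. Record $\hat\lambda$ and $\hat K=\hat\Psi(\hat k)+1/\eta$ from the last round. We claim that

$$\hat K=O(K_{\eta/2}+1/\eta),\qquad\kappa(\hat\lambda)+1/\hat\lambda=O(\hat K). \tag{16}$$

In the last round $\hat k\le k^*$, and $\hat k\le k_0$ whenever $k_0\le k^*$. So $\hat k\le k_0$ in either case. The first bound now follows from (9) and (12).

For the second bound, (3) gives

$$\kappa(\hat\lambda)=\int_0^1\frac{du}{(\lambda_u+\hat\lambda)^2}\le\frac\eta{\hat\lambda^2}+\sum_{i:\ \tau_{i-1}>\eta}\frac1{p_i}.$$

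By (11), $\tau_{\hat k}\le0.8\eta$. So each index in the sum has $i\le\hat k$ and

$$(\hat k-i+1)p_i\ge\tau_{i-1}-0.8\eta\ge(\tau_{i-1}+\eta)/10.$$

The sum is therefore at most $10\Psi(\hat k)\le20\hat K$.

Next put $m=\hat k-k'$. The terms with $j\ge k'$ give $\hat\Psi(\hat k)\ge m^2/(4\eta)$, while (10) gives $\hat p\,(m+1)\ge\eta/10$. Hence $\eta/\hat\lambda^2=O((m^2+1)/\eta)=O(\hat K)$. Finally $1/\hat\lambda\le\eta/\hat\lambda^2+1/\eta$. This proves (16).

*Stage 2.* Let $T=\lceil\hat\lambda^{-1}\log(4/\varepsilon)\rceil\ge2$. Truncating $\log(1/p)=\sum_{t\ge1}(1-p)^t/t$ gives

$$S_T=\sum_{t=1}^{T-1}\frac{V_{t+1}-V_t}t=-1+\sum_{t=2}^{T-1}\frac{V_t}{t(t-1)}+\frac{V_T}{T-1}.$$

The omitted part of the series is always at most $\log(1/p)$. For $p>\hat\lambda$ it is at most $e^{-Tp}/(Tp)\le\varepsilon/4$. Since $C(\hat\lambda)\le\eta$, we get $0\le S(\rho)-S_T\le\varepsilon/2$.

By (16), $\kappa(1/T)\le(T\hat\lambda)^2\kappa(\hat\lambda)=O(\hat K\log^2(4/\varepsilon))$, and $T$ obeys the same bound. Take

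$$n=\big\lceil c_3\big(\hat K\log^2(4/\varepsilon)+\varepsilon^{-2}\log^2T\big)\big\rceil$$

fresh copies, for a large absolute constant $c_3$. Lemma 1 then applies to every $t\le T$ with $y=1/t$. It bounds the standard deviation of $\hat V_t$ by $11t/\sqrt n$.

The resulting unbiased estimator of $S_T$ has standard deviation $O(\log T/\sqrt n)\le\varepsilon/4$. So it is within $\varepsilon/2$ of $S_T$ with probability at least $3/4$. The median of $O(\log(2/\vartheta))$ runs fails with probability at most $\vartheta/2$.

Finally, $\hat\lambda\ge\eta/(4N)$ and $1/\eta=O(\varepsilon^{-1}\log(N/\varepsilon))$. Thus $\log T=O(\log(N/\varepsilon))$, and the terms containing $1/\eta$ are absorbed by $\varepsilon^{-2}\log^2(N/\varepsilon)$. ∎

## VII. Impact of the state-dependent cost

We evaluate the bounds on four families. In the last two we take $N\ge1/\eta$.

*Well-conditioned states.* If the rank is $r$ and $\lambda_{\min}=\Omega(1/r)$, then $K_{\eta/2}=O(r^2)$.

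*Noisy low-rank states.* Let $\rho=(1-q)P/r+q\sigma$, where $P$ is a rank-$r$ projector, $\sigma$ is any state, and $q\le\eta/2$. Then $p_r\ge1/(2r)$ and $\tau_r\le q$. So $K_{\eta/2}\le4r^2$, even if $\rho$ has full rank.

*Geometric decay.* If $p_i\propto2^{-i}$, then $\lambda_v=\Theta(v)$ for $v\ge\eta/2$, and $K_{\eta/2}=O(\eta^{-1})$.

*Power-law decay.* If $p_i\propto i^{-2}$, then $\lambda_v=\Theta(v^2)$ for $v\ge\eta/2$, and $K_{\eta/2}=O(\eta^{-3})$.

| Spectrum | Cutoff, Ref. [1] | Cutoff, Theorem 3 | Entropy, Ref. [1] | Entropy, Theorem 6 |
|---|---|---|---|---|
| Well-conditioned or noisy | $r^2\eta^{-2}$ | $r^2+\eta^{-1}$ | $r^2\varepsilon^{-2}$ | $r^2+\varepsilon^{-2}$ |
| Geometric | $\eta^{-4}$ | $\eta^{-1}$ | $\varepsilon^{-4}$ | $\varepsilon^{-2}$ |
| Power law | $\eta^{-6}$ | $\eta^{-3}$ | $\varepsilon^{-6}$ | $\varepsilon^{-3}$ |
| Any, of rank $r$ | $r^2\eta^{-4}$ | $r^2\eta^{-1}$ | $r^2\varepsilon^{-4}$ | $r^2\varepsilon^{-1}+\varepsilon^{-2}$ |

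*Table II. Upper bounds on the number of copies, with logarithmic factors omitted.*

The last row recovers the minimax rate (2) up to logarithmic factors, without knowledge of the rank. The other rows can lie polynomially below it. For a well-conditioned full-rank state and $\varepsilon=1/N$, Theorem 6 uses $\tilde O(N^2)$ copies, whereas (2) is $\tilde\Theta(N^3)$.

## VIII. Conclusion

A certified spectral cutoff can be found from $O(K_{\eta/2}+\eta^{-1}\log(2/\vartheta))$ copies with no prior information about the state. In terms of the cutoff, Theorems 4 and 5 determine the optimal cost up to a constant whenever $\vartheta\ge\lambda^{O(1)}$. They do so at every confidence level when $\eta\le\lambda^{\Omega(1)}$.

In the remaining range, our upper and lower bounds can differ by a factor $O(\log^4(1/\lambda))$. The lower bounds hold for classes of states, and we do not claim that $K_{\eta/2}$ is optimal for each individual spectrum. Closing the logarithmic gap and finding the exact cost for each spectrum remain open.
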